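# Achieving a Target Price of Anarchy using Minimum Communication in Submodular Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Submodular games with marginal contribution utilities are a standard model of teams that coordinate over limited communication. We determine how many links are needed to guarantee a given Price of Anarchy on all $n$-agent games of curvature at most $c$, when the network is chosen without knowledge of the game. The network may be redrawn at random in each round, in which case agents maximize expected utility. Our main result gives the minimum expected number of links in closed form, to within one link per agent, for every target up to $1-c/e$. No network does better than $1-c/e$ as $n\to\infty$. Deliberately dropping messages therefore improves on the full communication guarantee of $1/(1+c)$. Matching that guarantee takes an asymptotic fraction $(1+c)\ln(1+c)-c$ of all links, whereas a fixed network needs one half for every $c>0$. We also find the asymptotic minimum for fixed networks at every target, and for random networks on single-select set cover games. In the latter class, the guarantee $1/2$ takes a fraction $2\sin(\pi/18)\approx0.347$ of all links.

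## I. Introduction

Autonomous teams used in search, monitoring and disaster response must divide tasks among themselves over scarce and unreliable links. A common design lets each agent maximize its marginal contribution to a submodular welfare function, computed from the actions it hears about. The result is measured by the *Price of Anarchy* (PoA), the ratio of the worst equilibrium welfare to the optimum. With full communication the guarantee is $1/2$, or $1/(1+c)$ when the welfare has curvature $c$ [2], [3].

One line of work studies the loss of information when agents decide in sequence [4]–[6]. In that setting, [5] shows that disjoint cliques are the best acyclic networks for a given number of links, and [6] gives bounds under a curvature-type assumption. A second line bounds the PoA of an arbitrary fixed network [7], or computes it by linear programming [8], [9]. The dependence of the guarantee on the number of links is raised in [8], in a setting where utilities are also designed. Randomization of the agents' choices is studied in [10].

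Collins, Hill and Brown [1] treat the network as the design variable. For a known single-select set cover game, they compute a minimal network that retains the full communication guarantee. They also observe that pruning links can improve the PoA. Their network is built from an equilibrium of the given game, so the planner must solve the game first.

This leaves two questions for a planner who does not know the tasks in advance. How much communication does a given guarantee require? Can pruning still improve on full communication? We answer both, keeping the marginal contribution utilities and allowing the network to change from round to round. Our results are as follows:

1. We find the minimum expected number of links for each guarantee up to $1-c/e$, to within one link per agent (Theorem III.1). No network exceeds $1-c/e$ asymptotically, even if it is tailored to the game (Proposition III.3).
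2. We find the minimum for fixed networks, up to $O(n)$ links (Theorem III.4).
3. We compute the limiting PoA of every random thinning of the complete network, and extend the guarantee to no-regret learners and unreliable links (Section IV).
4. We find the asymptotic minimum for the single-select games of [1] (Theorem V.1).

The construction builds on known potentials. Gairing [11] reached $1-1/e$ in covering games by redesigning utilities. Filmus and Ward [12], and then Sviridenko, Vondrák and Ward [13], reached $1-1/e$ and $1-c/e$ by local search on a modified objective. We observe that random message loss makes unmodified agents follow such a potential, and our guarantee is proved by their method. The main new point is that a truncated version of this loss pattern uses the least communication among all networks, however asymmetric or correlated.

## II. Model

There are agents $N=\{1,\dots,n\}$, $n\ge2$, with finite, nonempty, disjoint action sets $A_i$. The welfare $W$ is a nondecreasing submodular function on subsets of $\mathcal A=\bigcup_iA_i$, with $W(\emptyset)=0$. We identify a profile $a$ with its set of actions, and write $a_S=\{a_j:j\in S\}$ and $W(x\mid X)=W(X\cup\{x\})-W(X)$. The largest welfare of a profile is $W^*$.

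For $c\in(0,1]$, let $\mathcal G_c$ be the class of games with *curvature* at most $c$, that is,
$$W(x\mid\mathcal A\setminus\{x\})\ge(1-c)W(x)\quad\text{for all }x\in\mathcal A .$$
Every game belongs to $\mathcal G_1$. Throughout, $\kappa=(1-c)/c$.

In a *set cover* game each action covers a set of resources with values $v_r\ge0$, and $W$ is the total value covered. The game is *single-select* if each action covers one resource.

A *network* is a random tuple $\mathcal N=(\mathcal N_1,\dots,\mathcal N_n)$, where $\mathcal N_i\ni i$ is the set of agents that $i$ hears. Its law is arbitrary but does not depend on the actions played. It is *fixed* if it is deterministic. With $d_i=|\mathcal N_i|-1$, the expected number of links is $L(\mathcal N)=\mathbb E\sum_id_i$, out of a possible $n(n-1)$.

Each agent uses the marginal contribution utility
$$U_i(a)=\mathbb E\,W(a_i\mid a_{\mathcal N_i\setminus\{i\}}).\tag{1}$$
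For fixed networks this is the utility of [1]. For random networks it describes agents who choose before the links of the current round are drawn. They score actions using only that round's messages and respond to the average score. Proposition IV.2 shows that they need not know the law of the network.

A profile $a$ is a *Nash equilibrium* (NE) if $U_i(a)\ge U_i(x,a_{-i})$ for all $i$ and $x\in A_i$. For a class $\mathcal G$, define
$$\mathrm{PoA}(\mathcal G,\mathcal N)=\inf\frac{W(a)}{W^*},$$
where the infimum runs over $n$-agent games in $\mathcal G$ with $W^*>0$ and over their equilibria $a$. Every network that we construct has an NE in every game. Every impossibility result below rests on an explicit NE.

## III. Computing a Minimum Communication Network

Suppose that a planner wants $\mathrm{PoA}(\mathcal G_c,\mathcal N)\ge\rho$. The empty network guarantees $1-c$ (see Theorem IV.1), so we take $\rho>1-c$. The optimal network has the following form.

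**Definition 1 (Thinned Network).** Let $\mu$ be a probability law on $[0,1]$. In the network $\mathcal T_\mu$, a rate $P$ is drawn from $\mu$. Each agent then transmits independently with probability $P$, and every transmission is heard by all agents.

We write each target in $(1-c,\,1-c/e]$ as $\rho=1-ce^{-s}$ with $s\in(0,1]$. Let $\mu_s$ be the law with distribution function
$$M_s(t)=\min\Big\{1,\frac{e^t-c}{e^s-c}\Big\},\qquad t\ge0 .$$
It is sampled by $P=\max\{0,\ln(c+\xi(e^s-c))\}$ with $\xi$ uniform on $(0,1]$. Its mean is
$$\delta_s=\int_0^s(1-M_s(t))\,dt=\frac{1-(1-s)e^s}{e^s-c}.$$
Below, $I$ is a uniformly random agent, independent of the network.

**Theorem III.1.** *Let $n\ge2$, $c\in(0,1]$, $s\in(0,1]$ and $\rho=1-ce^{-s}$.*

1. *The network $\mathcal T_{\mu_s}$ has $\delta_s\,n(n-1)$ expected links. Every game has an NE on it, and $\mathrm{PoA}(\mathcal G_c,\mathcal T_{\mu_s})\ge\rho$.*
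2. *Every network with $\mathrm{PoA}(\mathcal G_c,\mathcal N)\ge\rho$ satisfies*
$$\Pr\big(|\mathcal N_I|\le t(n-1)\big)\le M_s(t)\quad\text{for all }t\ge0 .$$
3. *Every such network has $L(\mathcal N)\ge\delta_s\,n(n-1)-n$.*

The proof of Theorem III.1 is given in the appendix, as are the proofs of the other numbered results.

Two targets are of particular interest. The choice $s=\ln(1+c)$ gives the full communication guarantee $1/(1+c)$, using the fraction
$$(1+c)\ln(1+c)-c\tag{2}$$
of all links. The choice $s=1$ gives $1-c/e$, using the fraction $1/(e-c)$. This guarantee equals the optimal ratio for centralized maximization over a matroid with polynomially many evaluations of $W$ [13]. With no assumption on curvature, dropping about $42\%$ of the messages raises the guarantee from $1/2$ to $1-1/e$.

The second statement says more than the link count. Under $\mathcal T_{\mu_s}$, the fraction of the team that an agent hears converges in law to $\mu_s$. Under any network that meets the target, $|\mathcal N_I|/(n-1)$ stochastically dominates $\mu_s$. Hence the same design asymptotically minimizes every continuous nondecreasing cost of this fraction.

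The lower bound comes from games that penalize agents for hearing fewer than $m$ others.

**Lemma III.2.** *Let $\mathcal N$ be any network, let $H_k=\Pr(d_I<k)$, and let $1\le m\le n$. Some game in $\mathcal G_c$ has an NE $a$ and a profile $o$ with*
$$W(a)=m+\kappa n,\qquad W(o)-W(a)=nH_m-\sum_{k=1}^mH_k .$$

The next result shows that Theorem III.1 covers every target that large teams can attain.

**Proposition III.3.** *For each $n$ and $c$, there is one game in $\mathcal G_c$ that has, on every network, an NE of welfare at most $\big(1-c(1-1/n)^n\big)W^*$.*

Thus the PoA of one that pruning achieves in [1] does not extend to general submodular games, even when the planner knows the game.

We now turn to fixed networks. Let
$$\rho_k=\frac{c+k(1-c)}{c+k},\qquad k=1,2,\dots,$$
which decreases from $1/(1+c)$ to $1-c$.

**Theorem III.4.** *Fix $c\in(0,1]$ and $\rho$. If $\rho_{k+1}<\rho\le\rho_k$, then the fewest links in a fixed network with $\mathrm{PoA}(\mathcal G_c,\mathcal N)\ge\rho$ is $n^2/(2k)+O(n)$. If $\rho>\rho_1$, then no such fixed network exists for large $n$.*

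The construction is the union of cliques from [5], which treats acyclic networks with $c=1$. The lower bound here allows cycles and any curvature.

To keep the guarantee $1/(1+c)$, a fixed network therefore needs asymptotically half of all links, however small $c$ is. By (2), a random network needs a fraction of at most $c^2/2$.

## IV. Computing the Price of Anarchy of a Thinned Network

The first statement of Theorem III.1 follows from a formula that holds for every law $\mu$. If $M$ is its distribution function, define
$$\theta(\mu)=\sup_{0<t\le1}\frac{M(t)-\int_0^tM(p)\,dp}{t+\kappa}\in[0,\infty].$$

**Theorem IV.1.** *Let $\mu$ be a law on $[0,1]$ and let $\theta=\theta(\mu)$.*

1. *Every game on $\mathcal T_\mu$ is an exact potential game, and so has an NE.*
2. *If $\theta<\infty$, then all profiles $a,o$ of a game in $\mathcal G_c$ satisfy*
$$\sum_i\big[U_i(o_i,a_{-i})-U_i(a)\big]\ge W(o)-(1+\theta)W(a).\tag{3}$$
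3. *$\mathrm{PoA}(\mathcal G_c,\mathcal T_\mu)$ is at least $1/(1+\theta)$ for every $n$, and converges to this value as $n\to\infty$.*

On a thinned network, (1) is a semivalue in the sense of [14]. For $\mu=\mu_1$ and $c=1$, the potential is that of [12]. For $c<1$, the atom of $\mu_s$ at zero produces silent rounds, which play the role of the linear term in the potential of [13].

A constant rate $p$ gives the limit $(1-c+cp)/(1+cp)$, which is largest at $p=1$. To improve on full communication over $\mathcal G_c$, a thinned network must therefore vary its rate between rounds.

Inequality (3) extends to learning by the standard argument of [16]. Suppose that in each round $\tau$ the agents choose a profile $a^\tau$, after which a fresh independent copy $\mathcal N^\tau$ of $\mathcal T_\mu$ is drawn. Agent $i$ then observes the score $u_i^\tau(x)=W(x\mid a^\tau_{\mathcal N_i^\tau\setminus\{i\}})$ of each $x\in A_i$.

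**Proposition IV.2.** *Let the game be in $\mathcal G_c$ and let $\theta(\mu)<\infty$. If $\mathbb E\sum_{\tau\le T}[u_i^\tau(x)-u_i^\tau(a_i^\tau)]\le R_i$ for all $i$ and $x\in A_i$, then*
$$\frac1T\sum_{\tau\le T}\mathbb E\,W(a^\tau)\ge\frac{W^*-\sum_iR_i/T}{1+\theta(\mu)} .$$

Scores lie in $[0,W^*]$, so exponential weights gives $R_i\le W^*\sqrt{T\ln|A_i|/2}$ [17]. The expected average welfare is then within a factor $1-\epsilon$ of the guarantee after $O(n^2\epsilon^{-2}\max_i\ln|A_i|)$ rounds.

We can also determine the best response to a channel that already loses messages.

**Proposition IV.3.** *Suppose that in each round every link is available independently with probability $p\in(0,1]$, and that the planner may only remove further links. Then the best attainable $\mathrm{PoA}(\mathcal G_c,\mathcal N)$ is at least $1-ce^{-p}$, and converges to this value as $n\to\infty$.*

For example, with $c=1$ and $30\%$ of the messages lost, the limiting guarantee is $0.412$. Removing more messages raises it to $0.503$.

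## V. Computing the Minimum for Single-Select Games

The games of [1] form a smaller class, on which fewer links can suffice. Let $\psi_j(q)=jq^{j-1}-q^j$. For $0<\rho\le1-1/e$, define
$$\delta_{\rm cov}(\rho)=\min\big\{\mathbb EP:\ \mathbb E\,\psi_j(1-P)\le1/\rho-1\ \text{ for all }j\ge1\big\},\tag{4}$$
where the minimum is over laws of $P$ on $[0,1]$.

**Theorem V.1.** *Let $0<\rho\le1-1/e$.*

1. *The minimum in (4) is attained by some law $\mu$. For every $n$, the network $\mathcal T_\mu$ guarantees $\rho$ on all set cover games.*
2. *Every network that guarantees $\rho$ on all single-select set cover games has at least $(\delta_{\rm cov}(\rho)-o(1))n^2$ expected links.*
3. *If $\rho\le1/(2\sqrt2-1)\approx0.547$, then a constant rate is optimal in (4). It equals $1-q$, where $q$ is the unique solution in $[2-\sqrt2,1)$ of $\max_{j\ge3}\psi_j(q)=1/\rho-1$. In particular, $\delta_{\rm cov}(1/2)=2\sin(\pi/18)$.*

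The constraints in (4) are of the kind that govern anonymous utility rules in covering games [11]. The second statement shows that treating agents differently gains nothing asymptotically. It needs a separate argument, because an agent that covers one resource cannot overlap with many different groups at once.

In comparison, a fixed network needs $\binom n2-1$ links to guarantee more than $1/3$ on this class. To see this, place two unlinked agents on a unit resource and give each a private unit alternative. If a third agent hears either of them, it can be left on a worthless resource with the shared one as its alternative. This is an NE of ratio $1/3$. Three pairwise unlinked agents on a shared resource give the same ratio. So every unlinked pair consists of agents whom nobody hears, and there are at most two such agents.

## VI. Examples

A two-agent game shows why message loss can help. Both agents can cover a resource of value $1$. Agent 1 has a private alternative of value $0.9$, and agent 2 has one of value $0.1$. With full communication, there is a strict NE in which agent 1 takes the shared resource. Its welfare is $1.1$, against an optimum of $1.9$.

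Now let each agent transmit with probability $p\in(0.1,0.9)$. Agent 2 values the shared resource at no less than $1-p>0.1$, so it always takes it. Agent 1 then values that resource at $1-p<0.9$ and leaves. The optimum is now the only NE.

Table I evaluates Theorems III.1 and III.4 for three curvatures. At $c=0.1$, a random network keeps the full communication guarantee with about one hundredth of the links that a fixed network needs.

**Table I.** Guarantees and minimum fractions of links as $n\to\infty$.

| | $c=1$ | $c=0.5$ | $c=0.1$ |
|---|---|---|---|
| Full communication guarantee | 0.500 | 0.667 | 0.909 |
| Links to match it, fixed network | 0.500 | 0.500 | 0.500 |
| Links to match it, random network | 0.386 | 0.108 | 0.0048 |
| Best possible guarantee | 0.632 | 0.816 | 0.963 |
| Links to attain it, random network | 0.582 | 0.451 | 0.382 |

## VII. Conclusion

We determined the least communication that secures a given Price of Anarchy for marginal contribution agents, for both fixed and random networks chosen independently of the game. An optimal random network has agents transmit at a common random rate. With it, the choice of network alone attains the guarantee $1-c/e$.

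These are worst-case guarantees, and thinning may lower the welfare of a particular game. The link bounds do not apply to agents who store and reuse messages or whose utilities are redesigned. The guarantees do not cover agents who best respond to a single realization of the network. For a planner who knows the game, the limit $1-c/e$ still applies, but the exact number of links needed remains open.

## Appendix: Proofs

We use two preliminary facts.

**Decomposition.** As in [13], we split off a linear part. For a game in $\mathcal G_c$, let $\ell(X)=(1-c)\sum_{x\in X}W(x)$ and $f=W-\ell$. Then $f$ is submodular, and it is nondecreasing by the curvature bound. Moreover, $\ell(x)=\kappa f(x)$ for each action $x$. For every profile $o$ and every $X\subseteq\mathcal A$,
$$\sum_if(o_i\mid X)\ge f(o\cup X)-f(X)\ge f(o)-f(X).\tag{5}$$

**Two-action games.** Let $A_i=\{a_i,o_i\}$, and let $\phi$ be nonnegative, nonincreasing and convex on $\{0,\dots,n\}$. For $S,T\subseteq N$, define
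$$f_\phi(a_S\cup o_T)=\phi(0)-\phi(|S|)\,(1-|T|/n).$$
The marginal values of a new action $a_i$ and a new action $o_i$ are, respectively,
$$\big(\phi(|S|)-\phi(|S|+1)\big)(1-|T|/n)\qquad\text{and}\qquad\phi(|S|)/n.\tag{6}$$
Both are nonnegative and nonincreasing in $S$ and $T$, so $f_\phi$ is nondecreasing and submodular. If $\ell$ is additive and $\ell(x)\ge\kappa f_\phi(x)$ for every action $x$, then $W=f_\phi+\ell$ defines a game in $\mathcal G_c$. Indeed, $W(x\mid\mathcal A\setminus\{x\})\ge\ell(x)\ge(1-c)W(x)$.

### Proof of Lemma III.2

Take $\phi(k)=(m-k)^+$, and set
$$\ell(a_i)=\kappa,\qquad\ell(o_i)=\kappa+\Pr(d_i<m)-\tfrac1n\mathbb E(m-d_i)^+ .$$
Since $m\le n$, we have $(m-d_i)^+/n\le\mathbf 1(d_i<m)$, and so $\ell(o_i)\ge\kappa$. Also $f_\phi(a_i)=1$ and $f_\phi(o_i)=m/n\le1$. Hence $W=f_\phi+\ell$ defines a game in $\mathcal G_c$.

By (6),
$$U_i(a)=\kappa+\Pr(d_i<m)=\ell(o_i)+\tfrac1n\mathbb E(m-d_i)^+=U_i(o_i,a_{-i}),$$
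so $a$ is an NE. We have $f_\phi(a)=f_\phi(o)=m$ and $\mathbb E(m-d_i)^+=\sum_{k=1}^m\Pr(d_i<k)$. Summing the values of $\ell$ gives both identities. ∎

### Proof of Theorem III.1

Let $\theta=1/\rho-1=c/(e^s-c)$. For $0<t\le s$,
$$M_s(t)-\int_0^tM_s(p)\,dp=\frac{1-c+ct}{e^s-c}=\theta\,(t+\kappa).$$
For $t\ge s$, the left side decreases in $t$. Hence $\theta(\mu_s)=\theta$. The first statement now follows from Theorem IV.1, whose proof does not use the present theorem.

Next suppose that $\mathrm{PoA}(\mathcal G_c,\mathcal N)\ge\rho$. Lemma III.2 gives
$$(n-1)H_m\le\theta(m+\kappa n)+\sum_{k=1}^{m-1}H_k,\qquad1\le m\le n.\tag{7}$$
Let $z=n/(n-1)$ and
$$\bar H_m=\theta\big((1+\kappa)z^m-1\big)=\frac{z^m-c}{e^s-c}.$$
Since $\sum_{k=1}^mz^k=n(z^m-1)$, we have $n\bar H_m-\sum_{k=1}^m\bar H_k=\theta(m+\kappa n)$. Thus $\bar H$ satisfies (7) with equality, and induction gives $H_m\le\bar H_m$.

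The second statement is trivial if $t>1$ or $t(n-1)<1$. Otherwise let $m=\lfloor t(n-1)\rfloor$. Since $z^m\le e^{m/(n-1)}\le e^t$,
$$\Pr\big(|\mathcal N_I|\le t(n-1)\big)=H_m\le\min\{1,\bar H_m\}\le M_s(t).$$
Integrating the tails gives $\mathbb E|\mathcal N_I|\ge\delta_s(n-1)$. The third statement follows because $L(\mathcal N)=n(\mathbb E|\mathcal N_I|-1)$. ∎

### Proof of Proposition III.3

We use an instance of the kind familiar from symmetry arguments [15]. Take $\phi(k)=n(1-1/n)^k$ and $\ell(x)=\kappa$ for all $x$. When $T=\emptyset$, both expressions in (6) equal $(1-1/n)^{|S|}$. Hence the game is in $\mathcal G_c$, and $a$ is an NE on every network. Finally, $W(o)=n(1+\kappa)=n/c$ and $W(a)=n/c-n(1-1/n)^n$. ∎

### Proof of Theorem III.4

*Construction.* Split the agents into $k$ groups $C_1,\dots,C_k$ of size at most $\lceil n/k\rceil$. Order each group, and let each agent hear its predecessors in its group. This uses at most $n^2/(2k)$ links. An NE is obtained by letting the agents best respond in order.

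Let $a$ be any NE, let $o$ be optimal, and put $Z=\sum_hf(a_{C_h})$. Telescoping gives $\sum_iU_i(a)=\ell(a)+Z$. Submodularity and (5) give
$$\sum_iU_i(o_i,a_{-i})\ge\ell(o)+\sum_if(o_i\mid a)\ge W(o)-f(a).$$
Hence $W(o)\le W(a)+Z$. Also $Z\le kf(a)$ and $\kappa Z\le\kappa\sum_if(a_i)=\ell(a)$, so $(1/k+\kappa)Z\le W(a)$. Together these give $W(a)\ge\rho_kW(o)$.

*Lower bound.* Let $j=k+1$ in the first case of the theorem and $j=1$ in the second, so that $\rho_j<\rho$. Let a fixed network guarantee $\rho$. Call a set of agents *independent* if it contains no link.

A *chain* is a sequence of disjoint nonempty independent sets $J_1,\dots,J_K$ such that, for each $t\ge2$, some $i_t\in J_t$ hears a member of $J_{t-1}$. A chain defines a set cover game as follows.

- Each $J_t$ has a shared resource $r_t$ of value $c$.
- For $h\in J_t$, action $a_h$ covers $r_t$ and a private resource of value $1-c$.
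- Action $o_h$ covers a private resource of value $1$. Action $o_{i_t}$ also covers $r_{t-1}$.
- Every other agent has a single worthless action.

The private part of each action is at least a fraction $1-c$ of its value, so the game is in $\mathcal G_c$. At $a$, both actions of each agent in the chain have utility $1$, so $a$ is an NE.

For a chain of $K$ sets of size $j$, and for a single independent set of size $Kj$, the ratios $W(a)/W(o)$ are
$$\frac{K(c+j(1-c))}{Kj+(K-1)c}\qquad\text{and}\qquad\frac{c+Kj(1-c)}{Kj}.$$
They tend to $\rho_j$ and $1-c$ as $K\to\infty$. Fix $K$, depending only on $c$ and $\rho$, so that both are below $\rho$. The network then contains neither structure.

Suppose that it contains $K^2$ disjoint independent sets of size $j$. Draw an arc from one set to another if a member of the second hears a member of the first. This digraph has no directed path on $K$ vertices. By the Gallai–Roy theorem [18], such a digraph is $(K-1)$-colorable. Some color class then contains $K$ of the sets, and their union is independent of size $Kj$, a contradiction.

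If $j=1$, this shows that $n<K^2$, which proves the second claim. Otherwise, remove a maximal family of disjoint independent $j$-sets. The remaining $n'\ge n-jK^2$ agents contain no independent set of size $k+1$. By Turán's theorem [18], they span at least $n'(n'/k-1)/2=n^2/(2k)-O(n)$ links. ∎

### Proof of Theorem IV.1

Let $B_p\subseteq N$ contain each agent independently with probability $p$.

*First statement.* The function $p^{-1}\mathbb EW(a_{B_p})$ is a polynomial in $p$. Let $\Phi(a)$ be its integral against $\mu$. For each $i$,
$$\mathbb EW(a_{B_p})=\mathbb EW(a_{B_p\setminus\{i\}})+p\,\mathbb EW(a_i\mid a_{B_p\setminus\{i\}}).$$
Hence $\Phi(a)-U_i(a)$ does not depend on $a_i$, and $\Phi$ is an exact potential.

*Second statement.* Let $F(p)=\mathbb Ef(a_{B_p})$. This polynomial has $F(0)=0$, $F(1)=f(a)$ and
$$F'(p)=\sum_i\mathbb Ef(a_i\mid a_{B_p\setminus\{i\}}).$$
The derivative is nonnegative, and it is nonincreasing by submodularity. Moreover, $\ell(a)=\kappa F'(0)$ and $\sum_iU_i(a)=\ell(a)+\mathbb EF'(P)$.

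We have $f(o_i\mid a_{B_p\setminus\{i\}})\ge f(o_i\mid a_{B_p})$, including when $o_i=a_i$. So (5) gives $\sum_iU_i(o_i,a_{-i})\ge W(o)-\mathbb EF(P)$. Therefore
$$\sum_i\big[U_i(o_i,a_{-i})-U_i(a)\big]\ge W(o)-\ell(a)-\mathbb E\big[F(P)+F'(P)\big].\tag{8}$$

Let $\nu$ be the nonnegative measure on $(0,1]$ with density $-F''$ and an atom of mass $F'(1)$ at $1$. For $p\in[0,1]$,
$$F'(p)=\int\mathbf 1(p\le t)\,d\nu(t),\qquad F(p)=\int\min\{p,t\}\,d\nu(t).$$
Since $\mathbb E\min\{P,t\}=t-\int_0^tM$,
$$\begin{aligned}\mathbb E[F(P)+F'(P)]&=\int\Big(t+M(t)-\int_0^tM\Big)d\nu(t)\le\int\big(t+\theta(t+\kappa)\big)\,d\nu(t)\\&=(1+\theta)F(1)+\theta\kappa F'(0)=(1+\theta)f(a)+\theta\ell(a).\end{aligned}$$
Substituting this into (8) gives (3).

*Third statement.* At an NE the left side of (3) is nonpositive, which gives the guarantee. The guarantee is trivial if $\theta=\infty$.

For the limit, let $t=1$ or let $t\in(0,1)$ be a continuity point of $M$. Apply Lemma III.2 with $m=\lceil tn\rceil$. Since $d_I/n$ converges in law to $P$, and $H_n=1$, we have
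$$H_m\to M(t),\qquad\frac1n\sum_{k\le m}H_k=\frac{\mathbb E(m-d_I)^+}{n}\to\int_0^tM .$$
Hence
$$\liminf_{n\to\infty}\frac1{\mathrm{PoA}(\mathcal G_c,\mathcal T_\mu)}\ge1+\frac{M(t)-\int_0^tM}{t+\kappa}.$$
By right continuity of $M$, the supremum of the right side over these $t$ is $1+\theta$. ∎

### Proof of Proposition IV.2

The network $\mathcal N^\tau$ is independent of $a^\tau$, so $\mathbb E[u_i^\tau(x)\mid a^\tau]=U_i(x,a^\tau_{-i})$. Apply (3) to $a^\tau$ and an optimal $o$, take expectations, and sum over $\tau$. This gives $\sum_iR_i\ge TW^*-(1+\theta(\mu))\sum_\tau\mathbb EW(a^\tau)$. ∎

### Proof of Proposition IV.3

Draw $P$ from $\mu_p$, which is supported on $[0,p]$, and let each agent transmit with probability $P/p$. After the channel losses, each $\mathcal N_i$ has the same law as in $\mathcal T_{\mu_p}$. The utilities (1) depend only on these laws, so Theorem III.1 gives the guarantee $1-ce^{-p}$.

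Conversely, let $p<t<s\le1$. By the law of large numbers, $\Pr(|\mathcal N_I|\le t(n-1))\to1$ uniformly over all ways of removing links. Since $M_s(t)<1$, Theorem III.1 excludes the guarantee $1-ce^{-s}$ for large $n$. Now let $s\downarrow p$. The case $p=1$ follows from Proposition III.3. ∎

### Proof of Theorem V.1

Let $\theta=1/\rho-1\ge1/(e-1)$.

*First statement.* The derivative of $e^{1-q}q^j$ is $e^{1-q}\psi_j(q)$. So the density $e^p/(e-1)$ gives $\mathbb E\psi_j(1-P)=1/(e-1)$ for all $j$, and (4) is feasible. The feasible laws form a weakly compact set, so a minimizer $\mu$ exists.

Apply (8) with $c=1$, so that $\ell=0$. This inequality was derived for an arbitrary law. A resource covered by $j\ge1$ agents in $a$ contributes $v_r(1-(1-p)^j)$ to $F(p)$. It therefore contributes $v_r(1+\psi_j(1-p))$ to $F(p)+F'(p)$. Thus $\mathbb E[F(P)+F'(P)]\le(1+\theta)W(a)$, and every NE has welfare at least $\rho W^*$.

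*Second statement.* Let $\mathcal N$ guarantee $\rho$ on single-select games. Let $u(i,J)$ be the probability that $i$ hears no member of $J\setminus\{i\}$.

A *partial game rooted at $l$* consists of a set of agents $Q\ni l$, resources with values, a resource $a_h$ for each $h\in Q$, and an alternative resource $o_h$ for each $h\in Q\setminus\{l\}$. We require that no $h\ne l$ gains by moving to $o_h$ when the agents in $Q$ play $a$ and the others cover nothing. The *payoff* is the utility of the root. The *cost* is $(1+\theta)$ times the value covered by the $a_h$, minus the value covered by the $o_h$. Both scale linearly with the values.

The cost is always at least the payoff. To see this, give the root a new alternative whose value is the payoff, and give each agent outside $Q$ a single worthless resource. Then $a$ is an NE of a single-select game, so $W(o)\le(1+\theta)W(a)$.

For $X\subseteq N\setminus\{l\}$, let $\lambda(l,X)$ be the infimum cost of a partial game rooted at $l$ with payoff $1$ and $Q\cap X=\emptyset$. The choice $Q=\{l\}$ and the preceding paragraph give $1\le\lambda(l,X)\le1+\theta$. Let $\lambda_m(l)$ be the maximum of $\lambda(l,X)$ over $|X|\le m$. It is nondecreasing in $m$.

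Fix $j\ge1$ and let $n>j$. Take a set $J\ni l$ of size $j$ and an agent $i\notin J$, with $J\cup\{i\}$ disjoint from $X$. Start from a partial game rooted at $i$ that has payoff $1$ and avoids $X\cup J$, and modify it as follows.

- Multiply its values by $u(i,J)$.
- Place the agents of $J$ on a new resource of value $1$, and make this resource $o_i$.
- Give each $h\in J\setminus\{l\}$ a new alternative of value $u(h,J)$.

Agent $i$ and the members of $J\setminus\{l\}$ are indifferent between their two actions. So the result is a partial game rooted at $l$ that avoids $X$ and has payoff $u(l,J)$. Its cost is $u(i,J)$ times the old cost, plus $\theta-\sum_{h\in J\setminus\{l\}}u(h,J)$. This cost is at least $\lambda(l,X)u(l,J)$, by rescaling if $u(l,J)>0$ and by nonnegativity of costs otherwise. Taking the infimum over the starting partial game gives
$$\lambda(l,X)u(l,J)+\sum_{h\in J\setminus\{l\}}u(h,J)\le\theta+\lambda(i,X\cup J)\,u(i,J).\tag{9}$$

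Now choose $(l,J,i)$ uniformly subject to $l\in J$, $|J|=j$ and $i\notin J$. Let $X$, which depends only on $l$, attain $\lambda_m(l)$. The set $J\cup\{i\}$ meets $X$ with probability at most $jm/(n-1)$, and on that event the left side of (9) is at most $\theta+j$. Otherwise (9) holds, and $\lambda(i,X\cup J)\le\lambda_{m+j}(i)$.

Let $b_k(i)$ be the probability that $i$ hears no member of a uniformly random $k$-subset of $N\setminus\{i\}$. Write $\langle\cdot\rangle$ for the average over agents. Taking expectations gives
$$\langle\lambda_mb_{j-1}\rangle+(j-1)\langle b_{j-1}\rangle\le\theta+\langle\lambda_{m+j}b_j\rangle+\frac{j^2m}{n-1}.$$
Since $\lambda_{m+j}\ge\lambda_m\ge1$ and $b_j\le b_{j-1}\le1$, it follows that
$$j\langle b_{j-1}\rangle-\langle b_j\rangle\le\theta+\langle\lambda_{m+j}-\lambda_m\rangle+\frac{j^2m}{n-1}.$$
Let $K=\lceil\sqrt n\,\rceil$. By telescoping, some $m\in\{0,j,\dots,(K-1)j\}$ has $\langle\lambda_{m+j}-\lambda_m\rangle\le\theta/K$. For fixed $j$, the right side is then $\theta+O(n^{-1/2})$.

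Let $D=d_I/(n-1)$. Comparing sampling with and without replacement gives $|\langle b_k\rangle-\mathbb E(1-D)^k|\le k^2/(n-1)$. Hence
$$\mathbb E\,\psi_j(1-D)\le\theta+O(n^{-1/2})\quad\text{for each fixed }j .$$
Along any sequence of such networks with $n\to\infty$, every weak limit point of the law of $D$ is therefore feasible for (4). By compactness, $\liminf\mathbb ED\ge\delta_{\rm cov}(\rho)$. Since $L(\mathcal N)=n(n-1)\mathbb ED$, the second statement follows.

*Third statement.* For $j\ge3$, the function $\psi_j$ is strictly increasing and convex on $[0,1]$, because
$$\psi_j'(q)=jq^{j-2}(j-1-q),\qquad\psi_j''(q)=j(j-1)q^{j-3}(j-2-q).$$
Let $q_0=2-\sqrt2$ and $\Psi=\max_{j\ge3}\psi_j$. As $j\to\infty$, $\psi_j\to0$ uniformly on compact subsets of $[0,1)$, while $\psi_j(1)=j-1$. So $\Psi$ is continuous, strictly increasing and unbounded on $[q_0,1)$. The identity
$$\psi_{j+1}(q)-\psi_j(q)=q^{j-1}\big(q(2-q)-j(1-q)\big)$$
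shows that $\psi_1\le\psi_2\le\psi_3$ on $[q_0,1)$ and that $\Psi(q_0)=\psi_2(q_0)=2\sqrt2-2$.

The assumption on $\rho$ says that $\theta\ge2\sqrt2-2$. Hence $\Psi(q)=\theta$ has a unique solution $q\in[q_0,1)$, and the constant rate $1-q$ is feasible. For any feasible law, Jensen's inequality gives $\psi_j(1-\mathbb EP)\le\theta$ for all $j\ge3$, so $\mathbb EP\ge1-q$.

Finally, let $p=2\sin(\pi/18)$. The triple angle formula gives $p^3-3p+1=0$, so $\psi_3(1-p)=2-3p+p^3=1$. At $q=1-p$, the ratio $q(2-q)/(1-q)\approx2.53$ lies between $2$ and $3$. By the identity above, $q\ge q_0$ and $\Psi(q)=\psi_3(q)=1$. Therefore $\delta_{\rm cov}(1/2)=2\sin(\pi/18)$. ∎
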